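# How Far Can Latent Variable Gaussian Graphical Model Estimation Be Sped Up? Tight Tradeoffs between Memory, Samples and Data Access

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating a latent variable Gaussian graphical model (LVGGM) in dimension $d$ from a stream of $n$ samples, with $M$ bits of memory and at most $T$ data entries read. For graphs of polylogarithmic average degree, and any memory large enough to hold the model, we determine the minimax error as a function of $(n,T,M)$ up to logarithmic factors. The low-rank component is learned at its optimal rate with no extra memory. The sparse component is not: its optimal rate requires about $\min\{d^2,nd\}$ bits, enough to store the covariance matrix or the whole data set.

The core result concerns a single edge of strength $\theta$. With $K=\min\{d,\sqrt M+\theta^2M\}$, about $d^2/(\theta K)^2$ samples and $d^2/(\theta^2K)$ reads are necessary and sufficient to detect it. The lower bound is unconditional, and it covers edge strengths for which the usual reduction to communication complexity is provably loose.

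## 1 Introduction

The conditional dependencies of a Gaussian vector are encoded in its precision matrix $\Omega^*$. When $r$ variables are hidden, the precision matrix of the $d$ observed variables takes the form $\Omega^*=S^*+L^*$. Here $S^*$ has $s$ nonzero entries and $L^*$ has rank $r$ (Chandrasekaran et al., 2012). Under identifiability conditions, convex programs estimate both components with squared Frobenius error of order $(s\log d+rd)/n$ (Meng et al., 2014).

These programs are expensive. Xu, Ma and Gu (2017) proposed to iterate on a thresholded sparse matrix and a $d\times r$ factor, so that each iterate occupies only $O(s+rd)$ numbers. Their aim was a large saving in computation at no statistical cost. Their method nevertheless begins by forming and storing the $d\times d$ sample covariance matrix. This raises the question of what any method must spend to reach a given accuracy.

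We answer this question for algorithms that see each sample once. We count samples, memory and the number $T$ of entries read. The last quantity is a lower bound on running time.

* **A lower bound for every algorithm.** To reach constant error with memory of the size of the model, an algorithm needs about $d^2$ samples and $d^{5/2}$ time, even when the graph is a matching. With $d^2$ memory, about $d$ samples and $d^2$ reads suffice.
* **A matching algorithm.** A restarted Frank–Wolfe method with sparse and factored iterates attains the whole tradeoff. Its error due to the latent variables does not depend on $M$.
* **A second regime.** Once $M\gg\theta^{-4}$, storing raw samples beats storing covariances, and nothing beats storing raw samples. This produces an $n^{-1/3}$ rate of estimation.

Section 2 reviews related work. Section 3 gives the model and the algorithm, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

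**Notation** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\infty,\infty}$ for the spectral, Frobenius and entrywise maximum norms. The $\ell_2$ norm of the $k$ largest entries of $A$ is $\|A\|_{[k]}$, and that of its $k$ largest singular values is $\|A\|_{(k)}$. The operator $\mathcal{HT}_k$ keeps the $k$ largest entries in magnitude, and $\mathrm{sym}(A)=(A+A^\top)/2$.

We set $\ell=\log(dnT)$. Throughout, $d$ is sufficiently large and $\ell\le\min\{d,M\}$. Constants $C,c$ may change between lines and depend only on $\nu$ in Assumption 4.1. "With high probability" means outside an event of probability $C(dnT)^{-10}$.

## 2 Related Work

Faster LVGGM algorithms were developed by Xu et al. (2017) and Soltani and Hegde (2017). Sedghi et al. (2014) give a stochastic method, and Vayer et al. (2023) recover sparse precision matrices from a small sketch. Agarwal et al. (2012) identified the error that is unavoidable under a spikiness condition.

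The closest work is Dagan and Shamir (2018), which improves on Shamir (2014). For correlations $\theta$ that are polynomially small in $d$, they prove a tight tradeoff between memory and samples for identifying a correlated pair. In their regime, optimal sample size requires memory quadratic in $d$. Their proof goes through communication complexity, as do those of Steinhardt and Duchi (2015) and Braverman et al. (2016). We treat stronger correlations, where the tradeoff changes form (Remark 4.8), and we also count reads.

Raz (2016) and Garg et al. (2018) go beyond communication complexity by truncating posterior probabilities. Their bounds are designed for superpolynomial sample sizes. Braverman et al. (2020) use the memory constraint at many time scales in the coin problem. Our proof borrows both ideas. A recent preprint (arXiv:2612.42591) studies memory–sample tradeoffs for problems such as detecting Gaussian mixtures.

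Finding one correlated pair of bits is the light bulb problem (Valiant, 1988). The factor $\sqrt M$ in our read bound parallels the I/O bound of Hong and Kung (1981) for classical matrix multiplication. To our knowledge, neither the tradeoff for general $\theta$ nor the read bound was known.

Our algorithm combines the Frank–Wolfe method (Jaggi, 2013) with the noisy block power method (Mitliagkas et al., 2013; Hardt and Price, 2014).

## 3 The Proposed Estimator and Algorithm

### 3.1 Latent Variable GGMs on a Stream

The samples are i.i.d. from $N(0,\Sigma^*)$, with $(\Sigma^*)^{-1}=\Omega^*=S^*+L^*$. Both components are symmetric, $S^*$ has at most $s$ nonzero entries, and $L^*$ has rank at most $r$. Marginalizing latent variables gives $L^*\preceq0$. Our lower bounds use only such models, and our upper bound allows any sign.

**Definition 3.1.** An *$(n,T,M)$-learner* visits $n$ samples in order, once each. It meets sample $t$ in a state $Z_{t-1}$, one of $2^M$ possibilities, where $Z_0$ is fixed. It adaptively reads entries of this sample and then moves to a state $Z_t$. It may use fresh random bits, unlimited computation, and rules that depend on $t$. On every input it reads at most $T$ entries in total. Its output is a possibly randomized function of $Z_n$.

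### 3.2 The Proposed Estimator

Let $\psi(x)=1/x$ on $[1/\nu,\nu]$, extended by its tangent lines, and let $\Psi'=\psi$. Let $\mathrm{clip}$ truncate each entry to $[-\alpha/d,\alpha/d]$, with $\alpha$ as in Assumption 4.2. We approximately minimize

$$F(S,L)=f(S+L)-f(\Omega^*)+\tfrac12\|L-\mathrm{clip}(L)\|_F^2,\qquad f(\Omega)=\mathrm{tr}(\Sigma^*\Omega)-\mathrm{tr}\,\Psi(\Omega).$$

The function $f$ extends the population negative log-likelihood to all symmetric matrices. It is $\nu^{-2}$-strongly convex and $\nu^2$-smooth, with minimizer $\Omega^*$. The partial gradients of $F$ are

$$G=\Sigma^*-\psi(S+L),\qquad H=G+L-\mathrm{clip}(L).$$

### 3.3 The Proposed Algorithm

We never store $G$ or $H$. Two subroutines use fresh samples to extract a sparse direction from $G$ and a low-rank direction from $H$. With $\theta_*$ from Definition 4.3, set

$$\theta=\ell^5\theta_*,\qquad m=\big\lfloor\min\{n,T/d\}/\ell^5\big\rfloor,\qquad p=\min\{d,\lceil C(r+\ell)\rceil\}.$$

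Let $\varepsilon=C(\theta\sqrt s+\ell\sqrt{pd/m})$ if $m\ge d$, and $\varepsilon=C(\theta\sqrt s+\sqrt r)$ otherwise. If $\theta>1$, we output $(0,0)$.

**Algorithm 1** Restarted Frank–Wolfe

1. Set $S_0=L_0=0$ and $\rho=2\nu\sqrt d$. Repeat Steps 2 and 3 for $\lceil C\ell\rceil$ epochs.
2. For $k=0,\dots,\bar k-1$, where $\bar k=\lceil C\ell^2\rceil$, run Algorithms 2 and 3 at $(S_k,L_k)$ to get $A$ and $B$. If $m<d$, take $B=0$. With $\eta_k=2/(k+2)$, put
$$(S_{k+1},L_{k+1})=(1-\eta_k)(S_k,L_k)+\eta_k(S_0-\rho A,\;L_0-\rho B).$$
3. Replace $S_0$ by $\mathrm{sym}(\mathcal{HT}_s(S_{\bar k}))$ and $L_0$ by a best symmetric rank-$r$ approximation of $L_{\bar k}$. Replace $\rho$ by $\rho/2+C(\varepsilon+\alpha\ell\sqrt s/d)$.
4. Output $(\widehat S,\widehat L)=(S_0,L_0)$.

**Algorithm 2** Sparse direction

1. Let $b=\lceil C\ell/\theta^2\rceil$. Split the variables into blocks of size at most $q=\min\{d,\lfloor c\max(\sqrt{M/\ell},\,M/(b\ell))\rfloor\}$.
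2. For each pair of blocks, read their entries in $b$ fresh samples. Store either the empirical covariances or the raw entries, whichever is smaller. Compute the corresponding entries of the plug-in estimate $\widehat G$, keeping only the $3s$ largest seen so far.
3. Output $A=\mathrm{sym}(\mathcal{HT}_{3s}(\widehat G))/\|\widehat G\|_{[3s]}$.

**Algorithm 3** Low-rank direction

1. Draw a uniformly random $d\times p$ matrix $Q_0$ with orthonormal columns.
2. For $t=0,\dots,\lceil C\ell\rceil$, accumulate $Y_t=\widehat H_tQ_t$, where $\widehat H_t$ is the plug-in estimate from $m$ fresh samples. Let $Q_{t+1}$ have $p$ orthonormal columns whose span contains the range of $Y_t$.
3. For the $t$ maximizing $\|Y_t\|_F$, output $B=C\ell\,\mathrm{sym}(Y_tQ_t^\top)/\|Y_t\|_F$.

A product $\psi(S+L)v$ is computed by Chebyshev approximation, in polynomial time and $O(d)$ extra words. The analysis tolerates additive errors of size $(dnT)^{-C}$ in every step, so words of $O(\ell)$ bits suffice.

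## 4 Main Theory

We use the spectral and spikiness conditions of Xu et al. (2017).

**Assumption 4.1.** For a constant $\nu\ge3$, we have $I/\nu\preceq\Omega^*\preceq\nu I$ and $\|L^*\|_2\le\nu$.

**Assumption 4.2.** $\|L^*\|_{\infty,\infty}\le\alpha/d$.

**Definition 4.3.** Let

$$K(\theta)=\min\{d,\ \sqrt M+\theta^2M\}.$$

Let $\theta_*$ be the smallest $\theta>0$ with $\theta^2\min\{nK(\theta)^2,\,TK(\theta)\}\ge d^2$.

Up to logarithms, $M$ bits hold the covariances of $\sqrt M$ variables, or $\theta^{-2}$ samples of $\theta^2M$ variables. So $K(\theta)$ is the number of variables that can be compared at once. Solving for $\theta_*$ gives

$$\theta_*^2\asymp\max\bigg\{\frac1n,\ \frac dT,\ \min\Big(\frac{d^2}{nM},\Big(\frac{d^2}{nM^2}\Big)^{1/3}\Big),\ \min\Big(\frac{d^2}{T\sqrt M},\frac d{\sqrt{TM}}\Big)\bigg\}.$$

Write $\mathrm{Err}=\|\widehat S-S^*\|_F^2+\|\widehat L-L^*\|_F^2$, and define

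$$\mathcal R(u)=u\min\{1,\theta_*^2\}+r\min\Big\{1,\frac dn+\frac{d^2}T\Big\}+\frac{\alpha^2s}{d^2}.$$

**Theorem 4.4.** Let $2d\le s\le d^2$ and $1\le r\le d/4$.

(a) Suppose $M\ge(s+rd)\ell^5$. Then Algorithm 1 is an $(n,T,M)$-learner that runs in polynomial time. Under Assumptions 4.1 and 4.2, with probability at least $1-1/d$,
$$\mathrm{Err}\le\ell^{C}\,\mathcal R(s).$$

(b) Suppose $4r\le\alpha\le d\sqrt{r/s}$. For every $(n,T,M)$-learner there is a model with $L^*\preceq0$, satisfying both assumptions, on which, with probability at least $1/3$,
$$\mathrm{Err}\ge\ell^{-C}\,\mathcal R(d).$$

**Remark 4.5.** The bounds agree up to logarithms when $s/d$ is polylogarithmic, for every admissible $r$. In general only their first terms differ, by the factor $s/d$. With unlimited memory and reads, and $n\ge d$, the first two terms of $\mathcal R(s)$ are of order $(s+rd)/n$. Up to a logarithm, this is the rate targeted by Xu et al. (2017). The third term is the nonidentifiability error of Agarwal et al. (2012), which cannot be avoided under spikiness alone.

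**Remark 4.6.** Let $s/d$, $r$ and $\alpha$ be polylogarithmic, and ignore logarithmic factors.

* For $d\le M\le d^2$ and $1/d\ll\epsilon^2\le1$, error $\epsilon^2$ is attainable exactly when
$$n\gtrsim\frac{d^3}{M\epsilon^2}\qquad\text{and}\qquad T\gtrsim\frac{d^3}{\sqrt M\,\epsilon^2}.$$
* For $n\gg1$, the rate $d/n$ forces $K(\theta_*)\approx d$, that is, $M\gtrsim\min\{d^2,nd\}$.
* For $M\approx d$, unlimited reads and $n\le d^3$, the minimax error is $\min\{dn^{-1/3},\,d^2/n\}$. The second expression is the rate for a precision matrix with no structure.

The first term of $\mathcal R$ comes from a problem with one edge. A sample is a pair $(x,y)$ of $d$-dimensional vectors. Under $P_0$, all coordinates are independent. Under $P_e$, for $e=(i,j)\in[d]^2$, the only change is that $x_i$ and $y_j$ have correlation $\theta$. In the *sign model* the coordinates are uniform signs. In the *Gaussian model* they are jointly Gaussian with standard marginals.

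**Theorem 4.7.** Let $\theta\le1/2$ in the sign model, or $\theta\le c/\ell$ in the Gaussian model, and put $K=K(\theta)$. Suppose that

$$n\le\frac{d^2}{\ell^C\theta^2K^2}\qquad\text{or}\qquad T\le\frac{d^2}{\ell^C\theta^2K}.\tag{4.1}$$

Then the final state of every $(n,T,M)$-learner satisfies

$$\frac1{d^2}\sum_e\mathrm{TV}\big(P_e(Z_n\in\cdot),\,P_0(Z_n\in\cdot)\big)\le\frac1\ell.$$

Conversely, suppose $M\ge\ell^3$, $n\ge\ell^Cd^2/(\theta K)^2$ and $T\ge\ell^Cd^2/(\theta^2K)$. Then some learner identifies $e$ with probability at least $1-1/d$.

**Remark 4.8.** The usual reduction gives each of several machines at most about $\theta^{-2}$ samples and lets it write $M$ bits on a shared board. For $M\le d$, each machine can post $M$ coordinates of one sample. This finds $e$ with about $d^2/(\theta^4M^2)$ samples, far fewer than (4.1) requires when $M\gg\theta^{-2}\gg1$. A tight proof must therefore use the fact that old states are forgotten.

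## 5 Conclusions

We determined, up to logarithms, the memory, samples and data access needed to estimate an LVGGM with a sparse graph from a stream. The factored representation suffices for the latent variables, while locating weak edges has a cost that no algorithm avoids.

Three questions remain. The lower bound does not cover algorithms that revisit samples. A factor $s/d$ is open for dense graphs. Finally, our algorithm matches the lower bound in entries read, and we do not claim that its arithmetic cost is optimal.

## A Proof of Main Theoretical Results

### A.1 Proof of Theorem 4.7

We start with the sign model. All expectations are under $P_0$, where $(Z_t)$ is a Markov chain. Write $\chi^e_t=x_i(t)y_j(t)$, so that sample $t$ has likelihood ratio $1+\theta\chi_t^e$. Let $\mathcal F_t$ be generated by the samples and random bits up to time $t$. Flipping an unread entry changes no state. Hence, for $b\ge t$,

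$$\mathbb E[\chi_t^e\mid\mathcal F_{t-1},Z_b]=\mathbb E[\chi_t^e\mathbf 1_{\mathcal E}\mid\mathcal F_{t-1},Z_b],\tag{A.1}$$

where $\mathcal E$ is any of the events "$x_i(t)$ is read", "$y_j(t)$ is read" and "both are read".

Pad $n$ to a power of two with idle steps. A *window* is a dyadic interval $W=(a,b]$, and $R_W$ is the number of entries read in it. Set

$$\delta=\ell^{-2},\qquad h=c\,\delta^2/(\theta^2\ell).$$

The first lemma says that evidence below $\delta$ does not accumulate. Only the excess over $\delta$ is summed over windows.

**Lemma A.1.** For each $e$ and each window $W=(a,b]$ there are weights $w^e_t\in[0,2]$, $t\in W$, where $w^e_t$ is a function of $Z_a,\dots,Z_{t-1}$, with the following property. Setting

$$\phi^e_W=\theta\,\mathbb E\Big[\sum_{t\in W}w^e_t\chi^e_t\ \Big|\ Z_a,Z_b\Big],$$

we have

$$\mathrm{TV}\big(P_e(Z_n\in\cdot),P_0(Z_n\in\cdot)\big)\le\delta+2\sum_W\mathbb E(\phi_W^e-\delta)_+.$$

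The second lemma bounds the excess that one state can carry.

**Lemma A.2.** Suppose $K<d$ and $h\ge1$. For every window and all such weights,

$$\sum_e\mathbb E(\phi^e_W-\delta)_+\le\ell^C\theta^2\min\{|W|K^2,\ K\,\mathbb ER_W\}+(dnT)^{-5}.$$

**Lemma A.3.** Let $\theta\le c/\ell$. There is $\theta'\asymp\ell\theta$ with $\theta'\le1/2$ and a randomized map from sign samples to real samples that reads one sign per entry produced. It sends the sign law $P_0$ to the Gaussian law $P_0$. It sends the sign law $P_e$ with correlation $\theta'$ to within total variation $(dnT)^{-5}$ of the Gaussian law $P_e$ with correlation $\theta$.

*Proof of Theorem 4.7.* We show that the average distance is at most $2\delta$ in the sign model. The Gaussian case then follows from Lemma A.3, since $K(\theta')\le C\ell^2K(\theta)$.

First suppose $K<d$ and $h\ge1$. There are $O(\ell)$ window lengths, and the windows of each length partition $[n]$. By Lemmas A.1 and A.2, the average distance is at most

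$$\delta+\ell^C\theta^2\min\{nK^2,TK\}/d^2+(dnT)^{-3}.$$

This is at most $2\delta$ if the constant in (4.1) is large enough.

Otherwise $K=d$ or $h<1$, so $K':=\min\{d,M\}\le C\ell^5K$. Let $\Phi_t=\mathbb E[x(t)y(t)^\top\mid Z_{t-1},Z_t]$. Under $P_e$, the transition probabilities of the chain are multiplied by $1+\theta(\Phi_t)_e$. We have $\mathbb E\Phi_t=0$, and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. So the laws of the state sequence satisfy

$$\sum_e\mathrm{KL}(P_0\,\|\,P_e)\le\theta^2\sum_t\mathbb E\|\Phi_t\|_F^2.$$

If $\|A\|_F=1$, comparison with Gaussian vectors gives $\mathbb E\exp(x^\top Ay/2)\le2$. By Jensen's inequality, $\|\Phi_t\|_F\le2\log(2/\pi_t)$, where $\pi_t$ is the probability of the observed transition. Thus $\|\Phi_t\|_F\le CK'$ with high probability.

By (A.1), we also have $\|\Phi_t\|_F\le\mathbb E[R_{\{t\}}\mid Z_{t-1},Z_t]$. The sum of divergences is therefore at most $C\theta^2\min\{nK'^2,TK'\}$. Pinsker's inequality and (4.1) finish the lower bound.

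For the converse, run Steps 1 and 2 of Algorithm 2 with $\theta/3$ in place of $\theta$, and keep the largest empirical correlation between $x$ and $y$. The resource and accuracy bounds are those of Lemma A.4 below, with Hoeffding's inequality in the sign model. □

### A.2 Proof of Theorem 4.4(b)

It suffices to prove the bound for each term of $\mathcal R(d)$. We may assume $d=4k$, by making up to three variables independent of the rest.

*Sparse term.* Let $\theta=\ell^{-C}\min\{1,\theta_*\}$ with $C$ large. Since $K$ is nondecreasing, (4.1) holds, also with $k+1$ in place of $d$.

Split the variables into two halves and draw a uniform matching of $k$ edges between them. Give matched variables correlation $\theta$, and let $L^*=0$. Then $S^*$ has at most $2d$ nonzero entries, and each edge has magnitude at least $\theta$.

Suppose $\mathrm{Err}\le k\theta^2/4$ with probability at least $2/3$ for every matching. Let $\widehat E$ consist of the $k$ cross pairs with the largest $|\widehat S_{ij}|$. Each missed edge can be paired with a distinct false one, and such a pair contributes at least $\theta^2/2$ to $\mathrm{Err}$. So on success $\widehat E$ contains half of the edges. A uniformly chosen edge $e$ of the matching therefore lies in $\widehat E$ with probability at least $1/3$.

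Fix the other $k-1$ edges so that this remains true. Now $e$ is uniform over $(k+1)^2$ pairs. A learner can simulate the variables on the fixed edges with its own random bits, so Theorem 4.7 applies. Under $P_0$, the average over $e$ of the probability that $e\in\widehat E$ is at most $k/(k+1)^2$. Hence $1/3\le1/k+C/\ell$, a contradiction.

*Latent term.* Let $V_2\in\mathbb R^{2k\times r}$ have as columns the normalized indicators of $r$ disjoint sets of size $\lfloor2k/r\rfloor$. At least half of the matrices $V_1\in\{\pm1\}^{2k\times r}$ satisfy $\|V_1\|_2\le C\sqrt d$. Among these, choose greedily $e^{crd}$ matrices at pairwise Hamming distance at least $crd$. For $\lambda\le c$, put

$$V=\begin{pmatrix}\lambda V_1/\sqrt d\\V_2\end{pmatrix},\qquad\Sigma^*=I+VV^\top,\qquad S^*=I,\qquad L^*=-V(I+V^\top V)^{-1}V^\top.$$

Both assumptions hold, since $\|V\|_2^2\le2$ and the rows satisfy $\|v_i\|^2\le4r/d$. Distinct covariance matrices differ by at least $c\lambda\sqrt r$ in Frobenius norm on their off-diagonal block. Their spectra are bounded, so the corresponding matrices $L^*$ are $c\lambda\sqrt r$ apart.

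Write sample $t$ as $Vg_t+\epsilon_t$ with independent standard Gaussian vectors, and reveal $g_t$ to the learner. By the chain rule, the divergence of all observations from the model with $V_1=0$ is at most

$$\tfrac12\min\{T,nd\}\ \mathbb E\max_{i\le2k,\,t\le n}\langle v_i,g_t\rangle^2\le C\min\{T,nd\}\,\ell\lambda^2r/d.$$

Take $\lambda^2=c\ell^{-1}\min\{1,d^2/\min(T,nd)\}$. Fano's inequality gives $\mathrm{Err}\ge c\lambda^2r$ with probability at least $1/3$ on one of the models.

*Nonidentifiability term.* Let $N$ be $\alpha/d$ times a block diagonal matrix with $r$ all-ones blocks of size $\lfloor\sqrt{s/(2r)}\rfloor$. The range of $\alpha$ implies $rs\le d^2/16$, so the blocks fit, and it implies $\|N\|_2\le1$. The admissible pairs $(I,0)$ and $(I+N,-N)$ give the same distribution, and $\|N\|_F^2\ge c\alpha^2s/d^2$. □

### A.3 Proof of Theorem 4.4(a)

**Lemma A.4.** Let $\theta\le1$ and $K=K(\theta)$. Algorithm 2 uses at most $C\ell^5d^2/(\theta K)^2$ samples and $C\ell^3d^2/(\theta^2K)$ reads. Its blocks occupy at most $M/2$ bits. With high probability, $\|\widehat G-G\|_{\infty,\infty}\le\theta$ and

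$$\langle G,A\rangle\ge\|G\|_{[3s]}-C\theta\sqrt s.$$

**Lemma A.5.** If $m\ge d$, then with high probability

$$\langle H,B\rangle\ge\|H\|_{(2r)}-C\ell\sqrt{pd/m}.$$

*Proof of Theorem 4.4(a).* If $\theta>1$, the zero estimate has error $Cd\le\ell^C\mathcal R(s)$. Assume $\theta\le1$.

Each subroutine is called $O(\ell^3)$ times. Since $\theta=\ell^5\theta_*$ and $K$ is nondecreasing, the calls to Algorithm 2 use at most $n/2$ samples and $T/2$ reads. The choice of $m$ gives the same bounds for Algorithm 3. The iterates have $O(s\ell^2)$ nonzero entries and rank $O(r\ell^3)$, so they fit in $M/2$ bits. We condition on the success of all calls.

We show by induction that each epoch starts with $\|S_0-S^*\|_F\le\rho$ and $\|L_0-L^*\|_F\le\rho$. This holds initially. The matrix $S_0-S^*$ has at most $3s$ nonzero entries, and $L_0-L^*$ has rank at most $2r$. The two lemmas give

$$\langle G,\,S_0-\rho A-S^*\rangle+\langle H,\,L_0-\rho B-L^*\rangle\le\rho\varepsilon.\tag{A.2}$$

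If $m<d$, every $L_k$ is zero and $\|H\|_F\le C\rho$. The second term is then at most $C\rho\|L^*\|_F\le C\rho\sqrt r$, so (A.2) still holds.

Let $F_k=F(S_k,L_k)$. The function $F$ is convex and $C$-smooth, and it vanishes at $(S^*,L^*)$. Step $k$ has length at most $C\eta_k\ell\rho$. Therefore

$$F_{k+1}\le(1-\eta_k)F_k+\eta_k\rho\varepsilon+C\eta_k^2\ell^2\rho^2.$$

Since $\eta_0=1$, induction gives $F_{\bar k}\le\rho\varepsilon+C\ell^2\rho^2/\bar k$.

Write $D_S=S_{\bar k}-S^*$ and $D_L=L_{\bar k}-L^*$. Both $\|D_S+D_L\|_F$ and $\|L_{\bar k}-\mathrm{clip}(L_{\bar k})\|_F$ are at most $C\sqrt{F_{\bar k}}$. The support of $D_S$ has $O(s\bar k)$ entries. By Assumption 4.2, the restriction of $D_L$ to this support has norm at most $C\sqrt{F_{\bar k}}+C\alpha\sqrt{s\bar k}/d$. Hence

$$\|D_S\|_F+\|D_L\|_F\le C\Big(\sqrt{\rho\varepsilon}+\ell\rho/\sqrt{\bar k}+\alpha\sqrt{s\bar k}/d\Big).$$

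The projections in Step 3 at most double these errors. For a large enough constant in $\bar k$, the result is at most $\rho/2+C(\varepsilon+\alpha\ell\sqrt s/d)$. This completes the induction.

Since $\varepsilon\ge n^{-1/2}$, after $C\ell$ epochs we have $\rho^2\le C(\varepsilon^2+\alpha^2\ell^2s/d^2)\le\ell^C\mathcal R(s)$. □

## B Proof of Supporting Lemmas

We first bound how much a state can bias the entries that were read. This is a discrete form of the relation between entropy and drift energy (see Lehec, 2013).

**Lemma B.1.** Let $(\mathcal G_u)$ be a finite filtration. At certain steps, determined by the past, the only new information is a uniform sign $g_u$. Let $Y$ take at most $N$ values. Put $\beta_u=\mathbb E[g_u\mid\mathcal G_{u-1},Y]$ at those steps and $\beta_u=0$ at the others. Then

$$\mathbb E\exp\Big(\tfrac18\sum_u\beta_u^2\Big)\le\sqrt N.$$

*Proof.* Let $\pi_u(y)=P(Y=y\mid\mathcal G_u)$. At a sign step, Bayes' rule gives $\pi_u(y)=\pi_{u-1}(y)(1+\beta_u(y)g_u)$. Moreover,

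$$\tfrac12\big(\sqrt{1+\beta}+\sqrt{1-\beta}\big)\le e^{-\beta^2/8}.$$

Using Jensen's inequality at the other steps, we see that $\sqrt{\pi_u(y)}\exp(\frac18\sum_{v\le u}\beta_v(y)^2)$ is a supermartingale. Since $\pi\le\sqrt\pi$, the expectation in the lemma is at most $\mathbb E\sum_y\sqrt{\pi_0(y)}\le\sqrt N$. □

### B.1 Proof of Lemma A.1

*Proof.* Fix $e$ and drop it from the notation. For $W=(a,b]$, write $\mathbb E_W=\mathbb E[\,\cdot\mid Z_a,Z_b]$, and let $W',W''$ be the left and right halves of $W$. Given the two end states of a window, the data inside it are independent of everything outside it. So the likelihood ratios $\mathcal L_W=\mathbb E_W\prod_{t\in W}(1+\theta\chi_t)$ satisfy

$$\mathcal L_W=\mathbb E_W[\mathcal L_{W'}\mathcal L_{W''}].$$

We truncate this recursion. Put $\widetilde\Lambda_{\{t\}}=\mathcal L_{\{t\}}$, and for longer windows put $\widetilde\Lambda_W=\mathbb E_W[\Lambda_{W'}\Lambda_{W''}]$, where

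$$\Lambda_W=\min\{1+\delta,\widetilde\Lambda_W\},\qquad\epsilon_W=\widetilde\Lambda_W-\Lambda_W\ge0.$$

By induction, $0\le\Lambda_W\le\mathcal L_W$.

Next we linearize. Put $X_{\{t\}}=\theta\chi_t$ and $N_{\{t\}}=\epsilon_{\{t\}}$, and

$$X_W=X_{W'}+\Lambda_{W'}X_{W''},\qquad N_W=N_{W'}+\Lambda_{W'}N_{W''}+\epsilon_W.$$

The identity $\Lambda_{W'}\Lambda_{W''}=\Lambda_{W'}+\Lambda_{W'}(\Lambda_{W''}-1)$ and the same conditional independence give, by induction,

$$\Lambda_W=1+\mathbb E_W[X_W-N_W].\tag{B.1}$$

Unrolling the recursion gives $X_W=\theta\sum_{t\in W}w_t\chi_t$. Here $w_t$ is a product of at most $\log_2n$ factors $\Lambda_V$, over windows $V\subset W$ that end before $t$. So $w_t$ depends only on $Z_a,\dots,Z_{t-1}$, and $0\le w_t\le(1+\delta)^{\log_2n}\le2$. In the same way,

$$\epsilon_W\le N_W\le2\sum_{V\subseteq W}\epsilon_V.$$

By (B.1) and $N_W\ge\epsilon_W$, we have $\widetilde\Lambda_W\le1+\phi_W$. Hence $\epsilon_W\le(\phi_W-\delta)_+$.

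Finally take $W=[n]$. Since $\mathbb EX_W=0$, (B.1) gives $\mathbb E\Lambda_W\ge1-2\sum_V\mathbb E\epsilon_V$. Also $\min\{1,\mathcal L_W\}\ge\Lambda_W-\delta$. The total variation distance equals $1-\mathbb E\min\{1,\mathcal L_W\}$, which proves the lemma. □

### B.2 Proof of Lemma A.2

*Proof.* Condition on $Z_a$, discard the earlier data, and write $Y=Z_b$ and $R=R_W$. All times and counts below refer to $W$. We call the coordinates of $x$ rows and those of $y$ columns.

*Step 1: heavy rows.* Reveal each sample in this order: the learner's random bits and all of $y(t)$; then the entries of $x(t)$ that are read, one at a time; then the rest. If $x_i(t)$ is read, let $\beta_{it}$ be its conditional mean given $Y$ and everything revealed before it. Otherwise let $\beta_{it}=0$.

A row *qualifies* at the end of a sample if either of the following holds:

* its sum of $\beta_{it}^2$ so far exceeds $h$;
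* it accounts for more than a $1/\sqrt M$ fraction of all reads so far.

The first $k_0=\lceil C(M/h+\ell\sqrt M)\rceil$ rows to qualify, with ties broken by index, are *heavy* from the next sample onward. All other rows are *light*. The status of a row at time $t$ is determined by $(\mathcal F_{t-1},Y)$.

By Lemma B.1, $\sum_{i,t}\beta_{it}^2\le CM$ with high probability. At most $CM/h$ rows then meet the first criterion. While the total number of reads lies in one dyadic range, at most $2\sqrt M$ rows meet the second. So with high probability every qualifying row becomes heavy.

*Step 2: heavy columns.* Let $Y'$ consist of $Y$, the heavy rows, and the times at which they become heavy. The logarithm of its number of values is at most $C(M+k_0\ell)\le CM\ell^2$.

Reveal the samples again, with the roles of $x$ and $y$ exchanged. Define $\gamma_{jt}$ from $y_j(t)$ as above, conditioning on $Y'$ in place of $Y$. Define heavy columns by the same two criteria, with no cap. Their status at time $t$ is determined by $(\mathcal F_{t-1},Y')$.

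By Lemma B.1, $\sum_{j,t}\gamma_{jt}^2\le CM\ell^2$ with high probability. Since $1/h=C\theta^2\ell^5$ and $K=\sqrt M+\theta^2M$, there are then at most $C\ell^7K$ heavy rows and columns.

*Step 3: decomposition.* For $e=(i,j)$, define

$$\begin{aligned}
\xi^{(1)}_{ij}&=\theta\sum_{t:\ i\text{ light}}w^e_t\,\beta_{it}\,y_j(t),\\
\xi^{(2)}_{ij}&=\theta\sum_{t:\ i\text{ heavy},\ j\text{ light}}w^e_t\,x_i(t)\,\gamma_{jt},\\
\xi^{(3)}_{ij}&=\theta\sum_{t:\ i,j\text{ heavy}}w^e_t\,x_i(t)\,y_j(t)\,\mathbf 1\{y_j(t)\text{ is read}\}.
\end{aligned}$$

We claim that

$$\phi^e_W=\mathbb E\big[\xi^{(1)}_{ij}+\xi^{(2)}_{ij}+\xi^{(3)}_{ij}\ \big|\ Y\big].$$

At times when $i$ is light, use (A.1) to insert the indicator that $x_i(t)$ is read. Given $Y$, all other factors are known just before $x_i(t)$ is revealed in the first order. So $x_i(t)$ may be replaced by $\beta_{it}$.

At times when $i$ is heavy, use (A.1) to insert the indicator that $y_j(t)$ is read. Then condition further on $Y'$ and split according to the status of $j$. When $j$ is light, all other factors are known just before $y_j(t)$ is revealed in the second order. So $y_j(t)$ may be replaced by $\gamma_{jt}$. This proves the claim.

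By Jensen's inequality,

$$\sum_e\mathbb E(\phi_W^e-\delta)_+\le\frac3\delta\sum_{u=1}^3\mathbb E\sum_{i,j}\big(\xi^{(u)}_{ij}\big)^2\,\mathbf 1\{|\xi^{(u)}_{ij}|>\delta/3\}.\tag{B.2}$$

*Step 4: two uniform bounds.* The following hold with high probability.

(i) For each $i$, every $k\times k'$ submatrix of $(w_t^{ij}y_j(t))_{j,t}$ has squared spectral norm at most $C\ell(k+k')$. For each $j$, the same holds for $(w_t^{ij}x_i(t))_{i,t}$, even after an arbitrary initial segment of each row is set to zero.

(ii) For each $(i,j)$, list the numbers $w_t^{ij}x_i(t)y_j(t)$ at the times when $y_j$ is read. Any $k$ consecutive terms have a sum of magnitude at most $C\sqrt{k\ell}$.

For (i), fix the submatrix, the segments and two unit vectors. The bilinear form is a martingale whose squared increment bounds sum to at most 4. Apply Azuma's inequality, a net of size $9^{k+k'}$, and a union bound over the $e^{C\ell(k+k')}$ choices. For (ii), the terms are bounded martingale differences in the second order of revelation, so Azuma's inequality and a union bound apply.

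*Step 5: summation.* We work on the intersection of all the events above.

Fix $i$. Let $\mathcal T_i$ be the set of times when $i$ is light and read, and let $E_i=\sum_{t\in\mathcal T_i}\beta_{it}^2$. By the definition of light rows,

$$E_i\le h+1\le2h,\qquad|\mathcal T_i|\le\min\{|W|,\ R/\sqrt M+1\}.$$

Let $J_i=\{j:|\xi_{ij}^{(1)}|>\delta/3\}$. By (i) and the choice of $h$,

$$\sum_{j\in J_i}\big(\xi^{(1)}_{ij}\big)^2\le C\ell\theta^2E_i\big(|J_i|+|\mathcal T_i|\big)\le\frac{\delta^2}{18}|J_i|+C\ell\theta^2E_i|\mathcal T_i|.$$

The first term on the right is at most half of the left side, so it can be absorbed. Since $\sum_iE_i\le\min\{CM,R\}$, the sum for $u=1$ in (B.2) is at most

$$C\ell\theta^2\min\{M|W|,\ \sqrt M\,R\}.$$

The same argument on columns bounds the sum for $u=2$, with an extra factor $\ell^2$. There the restriction to times when $i$ is heavy is the zeroing of initial segments allowed in (i).

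The term $\xi_{ij}^{(3)}$ vanishes unless both $i$ and $j$ become heavy. By (ii), its square is at most $C\theta^2\ell$ times the number of reads of $y_j$. So the sum for $u=3$ is at most

$$\ell^C\theta^2K\min\{K|W|,\ R\}.$$

Since $\sqrt M\le K$, all three sums have the required form. On the exceptional event we use $|\xi^{(u)}_{ij}|\le2n$, which contributes at most $(dnT)^{-5}$ to (B.2). □

### B.3 Proof of Lemma A.3

*Proof.* Let $H_k$ be the orthonormal Hermite polynomials. Their three-term recurrence gives $|H_k(x)|\le(1+|x|)^k$. By Mehler's formula, a Gaussian pair with correlation $\theta$ has density $1+\sum_{k\ge1}\theta^kH_k(x)H_k(y)$ relative to an independent pair.

Let $\tau=C\sqrt\ell$, and let $g_k$ be $H_k\mathbf 1\{|x|\le\tau\}$ minus its Gaussian mean. Then $|g_k|\le2(1+\tau)^k$. By Cauchy–Schwarz, $\|g_k-H_k\|_{L^1}\le(dnT)^{-6}$. Set

$$\theta'=8(1+\tau)^2\theta,\qquad f_k=\sqrt{(2\theta)^k/\theta'}\;g_k.$$

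Each $f_k$ has mean zero and satisfies $|f_k|\le1$.

For each sample, draw one $k\ge1$ with probability $2^{-k}$. Map each sign $\sigma$ independently to a number with density $1+\sigma f_k$ relative to the standard Gaussian.

Given $k$, independent uniform signs become independent standard Gaussians. The correlated pair has density

$$1+\theta'\sum_k2^{-k}f_k(x)f_k(y)=1+\sum_k\theta^kg_k(x)g_k(y).$$

This is within $(dnT)^{-5}$ of Mehler's density in $L^1$. □

### B.4 Proof of Lemma A.4

*Proof.* A pair of blocks occupies $O(\ell\min\{q^2,qb\})\le M/2$ bits, and $q\ge cK/\ell^2$. There are $O(d^2/q^2)$ pairs, each costing $b$ samples and at most $2qb$ reads. This gives the resource bounds.

Lemma C.1, applied to each pair of variables, gives $\|\widehat G-G\|_{\infty,\infty}\le\theta$. Since $G$ is symmetric,

$$\langle G,A\rangle\ge\|\widehat G\|_{[3s]}-\theta\sqrt{3s}\ge\|G\|_{[3s]}-2\theta\sqrt{3s}.\qquad\square$$

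### B.5 Proof of Lemma A.5

*Proof.* Let $\mu=C\sqrt{d/m}$ and $E_t=\widehat H_t-H$. Fix $k\le2r$. Let $U$ hold the $k$ eigenvectors of $H$ whose eigenvalues are largest in magnitude, and let $\sigma=\sigma_k(H)$. By Lemmas C.1 and C.2, with high probability and for all $t$,

$$\|E_t\|_2\le\mu,\qquad\|U^\top E_tQ_t\|_2\le\mu\sqrt{p/d},\qquad\sigma_k(U^\top Q_0)\ge\kappa:=c\sqrt{p/d}.$$

Suppose $\sigma\ge C\mu$. Let $k_t$ be the number of singular values of $HQ_t$ above $\sigma/8$. We claim that $\sum_tk_t\ge k$.

We construct subspaces $\mathcal X_t\subseteq\mathrm{range}(Q_t)$, of dimension at least $k-\sum_{u<t}k_u$, on which $\|U^\top x\|\ge2^t\kappa\|x\|$. Such an $\mathcal X_0$ exists by the third bound. Within $\mathcal X_t$, there is a subspace of codimension at most $k_t$ on which $\|Hx\|\le\sigma\|x\|/8$. For a unit vector $x$ in it,

$$\|\widehat H_tx\|\le\sigma/4,\qquad\|U^\top\widehat H_tx\|\ge\sigma2^t\kappa-\mu\sqrt{p/d}\ge\sigma2^{t-1}\kappa.$$

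Its image under $\widehat H_t$ serves as $\mathcal X_{t+1}$. After $O(\ell)$ steps we have $2^t\kappa>1$, so $\mathcal X_t=\{0\}$. This proves the claim.

Consequently, $k\sigma_k(H)^2\le C\ell\max_t\|HQ_t\|_F^2$ whenever $\sigma_k(H)\ge C\mu$. Dividing by $k$ and summing over $k\le2r$ gives

$$\|H\|_{(2r)}\le C\ell\max_t\|HQ_t\|_F+C\mu\sqrt r.$$

Finally, $\|Y_t-HQ_t\|_F\le\mu\sqrt p$ for every $t$. So the selected $t$ satisfies

$$\frac{\langle H,Y_tQ_t^\top\rangle}{\|Y_t\|_F}\ge\|Y_t\|_F-\mu\sqrt p\ge\max_u\|HQ_u\|_F-2\mu\sqrt p.$$

Multiplying by $C\ell$ proves the lemma. □

## C Auxiliary Lemmas

Both statements are standard; see Vershynin (2018).

**Lemma C.1.** Let $\widehat\Sigma$ be the sample covariance of $m$ independent $N(0,\Sigma)$ vectors in $\mathbb R^k$. With probability at least $1-2e^{-u}$,

$$\|\widehat\Sigma-\Sigma\|_2\le C\|\Sigma\|_2\Big(\sqrt{\frac{k+u}m}+\frac{k+u}m\Big).$$

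**Lemma C.2.** For $k\le p$, the singular values of a $k\times p$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.
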